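\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp uniform error rates for graph Laplacian regression with convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to constants, the uniform error of graph Laplacian regression from $n$ noisy samples on an $m$-dimensional manifold. Our upper and lower bounds match for every non-constant $C^2$ trend, and they hold for graph length scales down to a constant multiple of the connectivity scale. With optimal tuning the error has order $(\log n/n)^{2/(m+4)}$ if $m\le3$, $(\log^2n/n)^{1/4}$ if $m=4$, and $(\log n/n)^{1/m}$ if $m\ge5$. In every dimension this improves the exponent in the rate $(\log n/n)^{1/(m+2)}$ of Garc\'ia Trillos and Murray. The loss need not be smooth or strictly convex, so quantile regression with heavy-tailed noise is included. For the square loss, and for a range of symmetric problems, averaging the regressor once over neighbors gives the minimax rate in all dimensions.
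\end{abstract}

\maketitle

\section{Introduction}

This paper identifies the exact order of the uniform error of graph Laplacian regression, as a function of the sample size and the two tuning parameters.

Suppose that we observe points $X=\{x_1,\dots,x_n\}$ on an unknown $m$-dimensional manifold, with labels $y_i$ that are noisy values of a trend $\mu$. Join points at distance less than $\e$ by edges with weights $w_{ij}$. Given a convex loss $F$ and $\beta>0$, a \emph{graph Laplacian regressor} \cite{SK,GTM} is a minimizer $u:X\to\R$ of
\begin{equation}\label{eq:J}
\frac{\beta}{4n}\sum_{i,j}w_{ij}(u(x_i)-u(x_j))^2+\frac1n\sum_iF(u(x_i)-y_i).
\end{equation}
Garc\'ia Trillos and Murray \cite{GTM} treated $C^2$ trends, bounded noise, and smooth losses with $F''>0$. With suitable tuning they obtained a uniform error of order at most $(\log n/n)^{1/(m+2)}$. This is the minimax rate for Lipschitz trends. Under the $C^2$ hypothesis, however, the minimax rate is $(\log n/n)^{2/(m+4)}$ \cite{Stone}. Two questions remain:
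\begin{enumerate}
\item How much of this gap comes from the analysis, and how much from the estimator?
\item Can the part that comes from the estimator be removed?
\end{enumerate}
Our contributions are the following.
\begin{itemize}
\item We bound the error from above and below by the same explicit function of $(n,\e,\beta)$. The optimally tuned regressor converges polynomially faster than was shown in \cite{GTM}, and it attains the minimax rate exactly when $m\le3$.
\item The bounds hold when $n\e^m\ge C\log n$. Sparse graphs cannot be avoided here. We show that the error is at least of order $\e$, so any improvement on \cite{GTM} requires $n\e^{m+2}\ll\log n$. In that regime the pointwise consistency estimates for the graph Laplacian diverge.
\item Curvature is required only of the \emph{expected} loss. Non-smooth losses, noise depending on $x$, and non-uniform sampling are allowed.
\item Under an additional hypothesis, which holds for the square loss and in common symmetric settings, the usual out-of-sample extension of $u$ attains the minimax rate for every $m$.
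\end{itemize}

Section \ref{sec:results} contains the assumptions and results, and Section \ref{sec:lit} relates them to earlier work. The proofs are in Section \ref{sec:proofs}, apart from two deterministic lemmas that are proved in the appendices.

\section{Problem set-up and main results}\label{sec:results}

\subsection{Set-up}
Let $\M\subset\R^d$ be a smooth, compact, connected manifold of dimension $m\ge1$ without boundary. Let $\gamma$ be a probability measure on $\M$ with a smooth positive density. The pairs $(x_i,y_i)$, $1\le i\le n$, are i.i.d.\ with $x_i\sim\gamma$, and $n\ge2$. We write $B(x,r)=\{z\in\M:|z-x|\le r\}$, and $h_i=h(x_i)$ for a function $h$.

The trend $\mu$ belongs to $C^s(\M)$ for some $0<s\le2$. For $s\le1$ this means that $\mu$ is H\"older continuous with exponent $s$. For $s>1$ it means that $\mu$ has a gradient which is H\"older continuous with exponent $s-1$. We put $\xi_i=y_i-\mu(x_i)$.

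Fix $K\ge2$. Positive constants $C,c,C_0,c_0$ may depend on $K,\M,\gamma,s$, a bound for $\|\mu\|_{C^s}$, the kernel $\eta$ below, and the constants in the assumptions below. They never depend on $n,\e,\beta$.

\subsubsection{The graph and the graph PDE}
We use the weights of \cite{GTM}. Let $\eta:[0,\infty)\to[0,\infty)$ be Lipschitz, non-increasing and zero on $[1,\infty)$, with $\int_{\R^m}\eta(|v|)\,dv=1$. Put $\tau_\eta=\int_{\R^m}v_1^2\eta(|v|)\,dv$ and
\[
k(x,z)=\frac{2}{\tau_\eta\e^{m+2}}\,\eta\Big(\frac{|x-z|}{\e}\Big),\qquad w_{ij}=\frac{k(x_i,x_j)}n,\qquad(\Delta_\Gamma u)_i=\sum_jw_{ij}(u_i-u_j).
\]
Throughout the paper we assume that
\begin{equation}\label{eq:range}
C_0(\log n/n)^{1/m}\le\e\le c_0,
\end{equation}
where $C_0$ is sufficiently large and $c_0$ is sufficiently small.

The loss $F:\R\to\R$ is convex and tends to infinity at $\pm\infty$. Its right derivative is denoted by $f$. Minimizers of \eqref{eq:J} exist, and each of them satisfies
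\begin{equation}\label{eq:EL}
\beta\Delta_\Gamma u+a=0,\qquad a_i\in\partial F(u_i-y_i).
\end{equation}
Our results hold simultaneously for all minimizers.

\subsubsection{The loss and the noise}
Let $\psi(x,t)=\E[f(t-\xi_1)\mid x_1=x]$. For $\lambda>0$ let $P_\lambda=(I+\lambda\partial F)^{-1}$ be the proximal map, and let $f_\lambda(t)=(t-P_\lambda t)/\lambda$ be the Yosida approximation of $f$. Each assumption below is required for all $x\in\M$ and $|t|\le t_0$, where $M,\kappa>0$ and $t_0,\lambda_0\in(0,1]$ are fixed.
\begin{itemize}
\item[(A1)] $|f(t-\xi_1)|\le M$ almost surely, and $t\,\psi(x,t)\ge\kappa t^2$.
\item[(A2)] $|\psi(x,t)|\le M|t|$, and $\operatorname{Var}(f(t-\xi_1)\mid x_1=x)\ge\kappa$.
\item[(A3)] $t\,\E[f_\lambda(t-\xi_1)\mid x_1=x]\ge\kappa t^2$ for $0<\lambda\le\lambda_0$.
\end{itemize}

In the setting of \cite{GTM}, the loss is smooth with $F''>0$, and the noise is bounded, has a density and is independent of $X$. Then (A1) and (A2) hold when $\mu$ is the ``modified trend'' $\mu_f$ of that paper, which is defined by $\psi(x,0)=0$ and differs from the mean trend by a constant.

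For the quantile loss $F(t)=\max\{(1-\alpha)t,-\alpha t\}$, $0<\alpha<1$, we have $\psi(x,t)=\Prob(\xi_1\le t\mid x_1=x)-\alpha$. Thus (A1) and (A2) hold if $\mu$ is the conditional $\alpha$-quantile and the conditional density of $\xi_1$ is uniformly bounded above and below near $0$. No moments are needed.

Finally, (A3) holds in each of the following cases:
\begin{itemize}
\item the square loss with conditionally centered noise, since $f_\lambda(t)=t/(1+\lambda)$;
\item a smooth even loss with $F''>0$ and bounded, conditionally symmetric noise, since $f_\lambda$ is odd and $f_\lambda'$ is locally bounded below, uniformly in $\lambda\le1$;
\item $F(t)=|t|$ with conditionally symmetric noise whose density is uniformly bounded below near $0$, since $f_\lambda(t)=\max\{-1,\min\{1,t/\lambda\}\}$.
\end{itemize}

\subsection{Main results and discussion}
Define
\begin{equation}\label{eq:V}
V=\begin{cases}\beta^{-m/2},&m\le3,\\ \beta^{-2}\log(e+\beta/\e^2),&m=4,\\ \beta^{-2}\e^{4-m},&m\ge5,\end{cases}
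\qquad S=\sqrt{\frac{V\log n}{n}},\qquad \Rt_s=\beta^{s/2}+\frac{\e^2}{\beta}+S.
\end{equation}
The first term of $\Rt_s$ is the bias. The second is the effect of the label $y_i$ on $u(x_i)$ itself, and the third is the combined effect of the remaining noise.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (A1) and $\Rt_s\le c_0$. With probability at least $1-Cn^{-K}$,
\[
\max_i|u(x_i)-\mu(x_i)|\le C\Rt_s.
\]
\end{theorem}

For $s=2$ this bound is attained by each individual trend, other than a constant one.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume (A1) and (A2), and let $\mu\in C^2(\M)$ be non-constant. For every $\beta>0$, with probability at least $1-Cn^{-c}$,
\[
\max_i|u(x_i)-\mu(x_i)|\ge c\min\{1,\Rt_2\}.
\]
Here the constants may also depend on $\mu$.
\end{theorem}

Together the two bounds give the best rate that tuning can achieve.

\begin{theorem}[Optimal rate]\label{thm:rate}
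Under the hypotheses of Theorem \ref{thm:lower}, let
\[
r_n=\begin{cases}(\log n/n)^{2/(m+4)},&m\le3,\\ (\log^2n/n)^{1/4},&m=4,\\ (\log n/n)^{1/m},&m\ge5.\end{cases}
\]
If $\e=C_0(\log n/n)^{1/m}$ and $\beta=r_n$, then $\max_i|u_i-\mu_i|\le Cr_n$ with probability at least $1-Cn^{-K}$. For any $\e$ satisfying \eqref{eq:range} and any $\beta>0$, we have $\max_i|u_i-\mu_i|\ge cr_n$ with probability at least $1-Cn^{-c}$.
\end{theorem}

For $m=1,2,3,4,5$ the exponents are $\frac25,\frac13,\frac27,\frac14,\frac15$, compared with $\frac13,\frac14,\frac15,\frac16,\frac17$ in \cite{GTM}. In high dimension the obstruction to the minimax rate is the term $\e^2/\beta$. Under (A3) this term is removed by the extension formula of \cite{DBL},
\[
\bar u(x)=\frac{\sum_jk(x,x_j)u_j}{\sum_jk(x,x_j)},\qquad x\in\M.
\]

\begin{theorem}[One averaging step]\label{thm:avg}
Assume (A1), (A3), $\e^2\le c_0\beta$ and $\beta^{s/2}+S\le c_0$. With probability at least $1-Cn^{-K}$,
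\[
\sup_\M|\bar u-\mu|\le C(\beta^{s/2}+S).
\]
For $\beta=(\log n/n)^{2/(2s+m)}$ and $\e^2=c_0\beta$, the right side is at most $C(\log n/n)^{s/(2s+m)}$, for every $m\ge1$.
\end{theorem}

Both upper bounds use the following variant of the maximum principle of \cite{GTM}. A strict inequality takes the place of strict convexity.

\begin{proposition}[Comparison]\label{prop:comp}
Let $u$ satisfy \eqref{eq:EL} and let $b:X\to\R$. If $\beta\Delta_\Gamma b+f(b-y)>0$ on $X$, then $u\le b$. If $\beta\Delta_\Gamma b+f(b-y)<0$ on $X$, then $u\ge b$.
\end{proposition}

\begin{proof}
Suppose that $u-b$ has a positive maximum at $x_i$. Then $(\Delta_\Gamma u)_i\ge(\Delta_\Gamma b)_i$, and $a_i\ge f(b_i-y_i)$ because $\partial F$ is monotone. By \eqref{eq:EL}, $\beta(\Delta_\Gamma b)_i+f(b_i-y_i)\le0$. This proves the first claim, and the second is symmetric.
\end{proof}

Our barriers $b$ solve a linear equation whose source is the noise $f(\pm t-\xi_i)$ at a \emph{deterministic} level $t$. These variables are independent given $X$, and monotonicity compares them with the nonlinear term. The loss is never linearized.

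\begin{remark}
The rate $(\log n/n)^{s/(2s+m)}$ is the classical minimax rate in the uniform norm for $C^s$ functions of $m$ variables \cite{Stone}. When $m\le3$, Theorem \ref{thm:upper} gives this rate for every $s\le2$ without averaging: take $\e=C_0(\log n/n)^{1/m}$ and $\beta=(\log n/n)^{2/(2s+m)}$.
\end{remark}

\begin{remark}
We do not treat manifolds with boundary, data-dependent choices of $(\e,\beta)$, or length scales below \eqref{eq:range}. The matching lower bound is proved for $s=2$ only.
\end{remark}

\section{Related literature and comparison of techniques}\label{sec:lit}

\subsection{Rates for Laplacian regularization}
The closest result is that of \cite{GTM}, which also contains the term $\e^2/\beta$. We know of no faster uniform rate for \eqref{eq:J} in the literature. Later work on this estimator concerns the square loss and the $L^2$ error. Green, Balakrishnan and Tibshirani \cite{GBT} obtain the root mean square rate $n^{-1/(m+2)}$ over $H^1$ for $m\le3$. They lose a logarithm for $m=4$ and obtain $(\log n/n)^{2/(3m)}$ for $m\ge5$. The same change at dimension four was found on grids in \cite{SWT}. Both papers suggest, without proof, that the estimator itself is deficient for $m\ge5$. Theorem \ref{thm:lower} proves the corresponding statement for the uniform norm and $C^2$ trends. Rates in $L^2$ for powers of the Laplacian appear in \cite{GTMT}, and for spectral projections in \cite{GBT2}.

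\subsection{Analysis on random geometric graphs}
Heat kernel estimates on these graphs can be found in \cite{GB,RR,BCMHY,GTG}. We need a version with gradient bounds and no logarithmic losses. We derive it by the methods of Nash \cite{Nash} and Davies \cite{Davies}, using an interpolation operator as in \cite{BIK}. Lipschitz estimates on denser graphs are proved in \cite{CGL}. Armstrong and Venkatraman \cite{AV1,AV2} develop homogenization and large-scale regularity for Euclidean Poisson clouds down to the percolation threshold. Related ideas are applied to eigenpairs on manifolds in \cite{GTLV}.

\subsection{Pointwise consistency vs.\ concentration of the solution}
The argument of \cite{GTM} compares $\Delta_\Gamma$ with a continuum operator at each vertex. We instead study the noiseless solution $(I+\beta\Delta_\Gamma)^{-1}\mu$ as a function of the sample. Its fluctuations are controlled by its sensitivity to a single point, an approach borrowed from stochastic homogenization \cite{GO}. Its mean is controlled by symmetry. A $\gamma$-preserving half-turn about $x$ reverses the gradient of $\mu$ at $x$ and leaves the law of the sample unchanged, so the first-order bias cancels. In particular, no limiting PDE has to be identified.

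\section{Proofs of the main results}\label{sec:proofs}

In Sections \ref{sec:pde} and \ref{sec:prob} and in the appendices we assume $\e^2\le\beta\le1$. Then
\begin{equation}\label{eq:Vlow}
V\ge\max\{\beta^{-m/2},\ \beta^{-2}\e^{4-m}\}.
\end{equation}
We put $\omega=\log n/(n\e^m)$, so that $\omega\le C_0^{-m}\le1$. The constants $C,c$ in those sections do not depend on $C_0$ or $c_0$.

\subsection{PDE estimates}\label{sec:pde}
Fix $\alpha_0\in(0,1/4)$ with $\eta(4\alpha_0)>0$. Choose a maximal $\alpha_0\e$-separated subset $\{z_Q\}$ of $\M$, and partition $\M$ into the corresponding Voronoi cells $Q\subset B(z_Q,\alpha_0\e)$. Then $\gamma(Q)\asymp\e^m$. We call a measure $\nu$ on $\M$ \emph{regular} if
\[
\tfrac12\gamma(Q)\le\nu(Q)\le2\gamma(Q)\quad\text{for every cell }Q.
\]
For such a measure, $\nu(B(x,r))\le Cr^m$ when $r\ge\e$, and $D(x):=\int k(x,z)\,d\nu(z)\asymp\e^{-2}$.

Let $\nu$ be regular. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\nu$. For a bounded function $h$ and any $x\in\M$, set
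\[
q_x=\frac{k(x,\cdot)}{D(x)},\qquad\bar h(x)=\ip{q_x}h,\qquad\Delta h(x)=\int k(x,z)(h(x)-h(z))\,d\nu(z).
\]
Thus $\Delta h=D(h-\bar h)$ and $0\le q_x\le C\e^{-m}\mathbf 1_{B(x,\e)}$. Since $\eta$ is Lipschitz,
\begin{equation}\label{eq:crude}
\operatorname{Lip}(\bar h)\le C\e^{-1}\sup|h|.
\end{equation}
We add the measure as a subscript when needed. For the empirical measure $\nu_n=\frac1n\sum_i\delta_{x_i}$ we have $\Delta=\Delta_\Gamma$ on $X$.

The operator $\Delta$ is self-adjoint on $L^2(\nu)$, with $0\le\Delta\le C\e^{-2}$. Write $\En(h)=\ip{\Delta h}h$. The operators $e^{-t\Delta}$ and $G=(I+\beta\Delta)^{-1}$ preserve positivity and constants. Hence $g_x:=Gq_x$ is a probability density with respect to $\nu$, and
\begin{equation}\label{eq:rep}
\overline{Gh}(x)=\ip{g_x}h,\qquad Gh=\frac{h+\beta D\,\overline{Gh}}{1+\beta D}.
\end{equation}
Let $A\ge3$ be the constant of Lemma \ref{lem:maps} below, which depends only on $\M$ and $\gamma$. Define the nonlocal gradient
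\[
|\nabla h|(z)=\Big(\e^{-m-2}\int_{B(z,A\e)}(h(z)-h(z'))^2\,d\nu(z')\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:osc}
|h(z)-\bar h(x)|\le C\e|\nabla h|(z)\qquad\text{if }|z-x|\le2\e.
\end{equation}
The next lemma is proved in Appendix \ref{app:green}. We write $d_x(z)=|z-x|$.

\begin{lemma}[Green's function estimates]\label{lem:green}
For every regular $\nu$, bounded $h$ and $x,x'\in\M$:
\begin{enumerate}[(i)]
\item $\||\nabla h|\|_2^2\le C\En(h)$ and $\min_{b\in\R}\|h-b\|_2^2\le C\En(h)$.
\item $\int d_x^2\,g_x\,d\nu\le C\beta$ and $\int(\sqrt\beta+d_x)|\nabla g_x|\,d\nu\le C$.
\item $cV\le\|g_x\|_2^2\le CV$ and $g_x\le C\e^{-m/2}V^{1/2}$.
\item There is a constant $L$ such that $\|g_x-g_{x'}\|_2^2\ge cV$ whenever $|x-x'|\ge L\sqrt\beta$.
\end{enumerate}
\end{lemma}

Let $U=U_\nu=G\mu$ be the noiseless linear regressor. By \eqref{eq:rep}, Lemma \ref{lem:green}(ii) and Jensen's inequality,
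\begin{equation}\label{eq:trivial}
|U-\mu|\le|\bar U-\mu|\le C\beta^{\min\{s,1\}/2}\quad\text{on }\M.
\end{equation}
This suffices for $s\le1$, so for the rest of this subsection we assume $s>1$. Define
\[
\Lambda(\nu)=1+\e^{-1}\sup_{|x-x'|\le\e}|\bar U_\nu(x)-\bar U_\nu(x')|,
\]
and note that $\Lambda(\nu)\le C/\e$. By \eqref{eq:trivial}, $|U-\bar U|=|U-\mu|/(\beta D)\le C\e$. Subdividing a geodesic, we obtain
\begin{equation}\label{eq:lip}
|U_\nu(z)-U_\nu(z')|\le C\Lambda(\nu)(\e+|z-z'|)\qquad(z,z'\in\M).
\end{equation}

We first estimate the effect of changing $\nu$ in one cell.

\begin{lemma}[Sensitivity]\label{lem:sens}
Fix $x,x'$ with $|x-x'|\le\e$, and consider one of the two cases
\begin{enumerate}[(a)]
\item $Z(\nu)=\bar U_\nu(x)-\bar U_\nu(x')$ and $\Sigma^2=\e^{2-m}$;
\item $Z(\nu)=\bar U_\nu(x)-\mu(x)$ and $\Sigma^2=\beta\e^{-m/2}V^{1/2}$.
\end{enumerate}
For each regular $\nu$ there are numbers $H_Q(\nu)\ge0$ with $\e^m\sum_QH_Q(\nu)^2\le C\Sigma^2$ such that
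\[
|Z(\nu')-Z(\nu)|\le\Lambda(\nu')\,H_Q(\nu)\,\|\nu'-\nu\|_{TV}
\]
whenever $\nu'$ is regular and agrees with $\nu$ outside the cell $Q$.
\end{lemma}

\begin{proof}
Write $\sigma=\nu'-\nu$, $U'=U_{\nu'}$ and $\Lambda'=\Lambda(\nu')$. Objects without a subscript refer to $\nu$. The definition of the averages gives
\[
\bar U_{\nu'}(x)-\bar U_\nu(x)=\ip{q_x}{U'-U}+\frac1{D_{\nu'}(x)}\int k(x,z)\big(U'(z)-\ip{q_x}{U'}\big)\,d\sigma(z).
\]
By \eqref{eq:lip}, the last term has size at most $C\e^{1-m}\Lambda'\|\sigma\|_{TV}$. It vanishes unless $|z_Q-x|\le2\e$. The same holds at $x'$.

Let $h=q_x-q_{x'}$ in case (a) and $h=q_x$ in case (b). Put $g=Gh$ and $g_Q=\bar g(z_Q)$. With $\Delta_\sigma=\Delta_{\nu'}-\Delta_\nu$ we have $U'-U=-\beta G\Delta_\sigma U'$. The function $k(z,z')(U'(z)-U'(z'))$ is antisymmetric, so its integral against $\sigma\otimes\sigma$ is zero. Consequently
\[
\beta\int\Delta_\sigma U'\,d\nu=\beta\int\Delta_\sigma U'\,d\nu'=-\beta\int\Delta_{\nu'}U'\,d\sigma=\int(U'-\mu)\,d\sigma,
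\]
and therefore
\[
\ip h{U'-U}=-\beta\ip{g-g_Q}{\Delta_\sigma U'}-g_Q\int(U'-\mu)\,d\sigma.
\]
By \eqref{eq:lip}, $|\Delta_\sigma U'|\le C\e^{-m-1}\Lambda'\|\sigma\|_{TV}\mathbf 1_{B(z_Q,2\e)}$. Using \eqref{eq:osc} for $g-g_Q$ and \eqref{eq:trivial} for $U'-\mu$, we see that we may take
\[
H_Q(\nu)=C\e^{-m}\int_{B(z_Q,2\e)}\big(\beta|\nabla g|+\sqrt\beta\,|g|\big)\,d\nu+C\e^{1-m}\mathbf 1_{\{|z_Q-x|\le3\e\}}.
\]
The balls have bounded overlap. By Cauchy--Schwarz and Lemma \ref{lem:green}(i),
\[
\e^m\sum_QH_Q^2\le C\big(\beta^2\En(g)+\beta\|g\|_2^2+\e^{2-m}\big)=C\big(\beta\ip hg+\e^{2-m}\big).
\]
In case (a), \eqref{eq:osc} and $\beta\En(g)\le\ip hg$ give
\[
\ip hg=\ip{q_x}{g-\bar g(x')}\le C\e^{1-m/2}\En(g)^{1/2}\le C\e^{1-m/2}\big(\ip hg/\beta\big)^{1/2}.
\]
Thus $\beta\ip hg\le C\e^{2-m}$. In case (b), $\beta\ip hg\le\beta\|q_x\|_2\|g_x\|_2\le C\Sigma^2$, and $\e^{2-m}\le\Sigma^2$ by \eqref{eq:Vlow}.
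\end{proof}

Next we move the whole measure by an approximate symmetry. The required maps are constructed in Appendix \ref{app:maps}.

\begin{lemma}[Shifts and half-turns]\label{lem:maps}
There is $A=A(\M,\gamma)\ge3$ with the following property. Given $x,x'$ with $|x-x'|\le\e$, there is a $\gamma$-preserving, $A$-bi-Lipschitz diffeomorphism $T$ of $\M$ satisfying
\begin{equation}\label{eq:distort}
\big||Tz-Tz'|-|z-z'|\big|\le\e\,\theta(z)\qquad\text{for }|z-z'|\le A\e,
\end{equation}
of each of the following two kinds:
\begin{enumerate}[(a)]
\item $Tx=x'$, $|Tz-z|\le C\e$ for all $z$, and $\theta=C\e$;
\item $Tx=x$, $|\mu\circ T+\mu-2\mu(x)|\le Cd_x^s$, and $\theta=C(\e+d_x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Deformation]\label{lem:deform}
Suppose that $\nu$ and $\nu'=T_\#\nu$ are regular. In cases (a) and (b) of Lemma \ref{lem:maps}, respectively,
\begin{align*}
|\bar U_{\nu'}(x')-\bar U_\nu(x)|&\le C\e\big(1+\sqrt\beta\,\Lambda(\nu')\big),\\
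|\bar U_{\nu'}(x)+\bar U_\nu(x)-2\mu(x)|&\le C\beta^{s/2}\Lambda(\nu').
\end{align*}
\end{lemma}

\begin{proof}
Put $W=U_{\nu'}\circ T$, $k_T(z,z')=k(Tz,Tz')$ and $\Lambda'=\Lambda(\nu')$. Both $k$ and $k_T$ vanish unless $|z-z'|\le A\e$. For such pairs, \eqref{eq:distort} and \eqref{eq:lip} give
\[
|k-k_T|(z,z')\le C\e^{-m-2}\theta(z),\qquad|W(z)-W(z')|\le C\e\Lambda'.
\]
After a change of variables, the equation for $U_{\nu'}$ reads
\[
(I+\beta\Delta_\nu)W(z)=\mu(Tz)+\beta\int(k-k_T)(z,z')\,(W(z)-W(z'))\,d\nu(z').
\]
Pair this with $g_x$. By symmetry of $k-k_T$, the factor $g_x(z)$ in the double integral may be replaced by $\frac12(g_x(z)-g_x(z'))$. Hence
\[
|\ip{q_x}W-\ip{g_x}{\mu\circ T}|\le C\beta\Lambda'\int\theta\,|\nabla g_x|\,d\nu.
\]
By Lemma \ref{lem:green}(ii), the right side is at most $C\e\sqrt\beta\Lambda'$ in case (a) and $C\beta\Lambda'$ in case (b). In both cases $\theta(x)\le C\e$, so
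\[
|\bar U_{\nu'}(Tx)-\ip{q_x}W|=\frac1{D_{\nu'}(Tx)}\Big|\int(k_T-k)(x,z)\big(W(z)-\ip{q_x}W\big)\,d\nu(z)\Big|\le C\e^2\Lambda'.
\]
Finally, recall that $\bar U_\nu(x)=\ip{g_x}\mu$. In case (a) we have $|\ip{g_x}{\mu\circ T-\mu}|\le C\e$. In case (b) we have $|\ip{g_x}{\mu\circ T+\mu}-2\mu(x)|\le C\ip{g_x}{d_x^s}\le C\beta^{s/2}$. Adding these estimates and using $\e^2\le\beta\le1$ proves the lemma.
\end{proof}

\subsection{Probabilistic estimates}\label{sec:prob}
Besides the Chernoff and Hoeffding bounds, we use three known inequalities. Their constants are universal.

\begin{proposition}\label{prop:known}\leavevmode
\begin{enumerate}[(i)]
\item \textup{(Pinelis \cite[Theorem 4.1]{Pin})} For martingale differences $Y_1,\dots,Y_n$ relative to $(\F_i)$ and $p\ge2$,
\[
\Big\|\sum_iY_i\Big\|_{L^p}\le C\sqrt p\,\Big\|\sum_i\E[Y_i^2\mid\F_{i-1}]\Big\|_{L^{p/2}}^{1/2}+Cp\,\big\|\max_i|Y_i|\big\|_{L^p}.
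\]
\item \textup{(Talagrand \cite{Tal95})} If $\zeta\in[-b,b]^n$ has independent coordinates and $\Phi$ is convex and $\ell$-Lipschitz for the Euclidean norm, then $\Prob(|\Phi(\zeta)-\E\Phi(\zeta)|>r)\le Ce^{-cr^2/(b\ell)^2}$.
\item \textup{(Sudakov minoration for random signs \cite[Chapter 5]{Tal14})} Suppose that $v^1,\dots,v^J\in[-b,b]^n$ have mutual Euclidean distances at least $\ell$. If $\chi$ is uniform on $\{-1,1\}^n$, then $\E\max_jv^j\cdot\chi\ge c\min\{\ell\sqrt{\log J},\,\ell^2/b\}$.
\end{enumerate}
\end{proposition}

By the Chernoff bound and \eqref{eq:range},
\begin{equation}\label{eq:regular}
\Prob(\nu_n\text{ is not regular})\le C\e^{-m}e^{-cn\e^m}\le n^{-K}.
\end{equation}
The following proposition is the main step of the paper.

\begin{proposition}[Bias]\label{prop:bias}
Let $\e^2\le\beta\le c_0$. With probability at least $1-2n^{-K}$, the measure $\nu_n$ is regular and $U=U_{\nu_n}$ satisfies
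\[
\sup_\M|U-\mu|\le\sup_\M|\bar U-\mu|\le C\big(\beta^{s/2}+\sqrt{\beta S}\big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:trivial} and \eqref{eq:regular} we may assume $s>1$. Put $p=\log n$, which is at least $2$ when $C_0$ is large.

\emph{Step 1: making every sample regular.} Given a finite measure $\nu$ and a cell $Q$, let $t=\nu(Q)/\gamma(Q)$ and set
\[
\nu^*|_Q=\begin{cases}\nu|_Q+(\frac12-t)\gamma|_Q,&t<\frac12,\\ \nu|_Q,&\frac12\le t\le2,\\ (2/t)\,\nu|_Q,&t>2.\end{cases}
\]
Then $\nu^*$ is regular, and $\nu^*=\nu$ if $\nu$ is regular. If mass is added to $\nu$ at a point of $Q$ at unit speed, then $\nu^*$ changes only in $Q$, and in each of the three regimes its speed in total variation is at most $2$. Hence $\nu^i:=(\nu_n-\frac1n\delta_{x_i})^*$ differs from $\nu_n^*$ only in the cell $Q_i$ containing $x_i$, and $\|\nu_n^*-\nu^i\|_{TV}\le2/n$.

Write $\Lambda=\Lambda(\nu_n^*)$. In Lemma \ref{lem:sens}(a) we have $H_Q\le C\e^{1-m}$. It follows that $|\Lambda-\Lambda(\nu^i)|\le C\Lambda/(n\e^m)\le\Lambda/2$, and so
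\begin{equation}\label{eq:loo}
\Lambda\le2\Lambda(\nu^i)\le3\Lambda.
\end{equation}

\emph{Step 2: fluctuations.} Let $Z$ be either functional of Lemma \ref{lem:sens}, and put $Z_i=Z(\nu_n^*)-Z(\nu^i)$. By that lemma and \eqref{eq:loo},
\[
|Z_i|\le\frac4n\Lambda(\nu^i)H_{Q_i}(\nu^i)\le\frac Cn\,\e^{-m/2}\Sigma\Lambda.
\]
Let $\F_i$ be generated by $x_1,\dots,x_i$. Since $\nu^i$ does not depend on $x_i$, the martingale differences of $Z(\nu_n^*)$ are $Y_i=\E[Z_i\mid\F_i]-\E[Z_i\mid\F_{i-1}]$. Integrating first in $x_i$ and then using \eqref{eq:loo}, we find
\[
\E[Y_i^2\mid\F_{i-1}]\le\frac{16}{n^2}\,\E\Big[\Lambda(\nu^i)^2\sum_Q\gamma(Q)H_Q(\nu^i)^2\,\Big|\,\F_{i-1}\Big]\le\frac{C\Sigma^2}{n^2}\,\E[\Lambda^2\mid\F_{i-1}].
\]
Also $\|\max_i|Y_i|\|_{L^p}\le n^{1/p}\max_i\|Y_i\|_{L^p}\le Cn^{-1}\e^{-m/2}\Sigma\|\Lambda\|_{L^p}$. Since $\omega\le1$, Proposition \ref{prop:known}(i) gives
\begin{equation}\label{eq:fluct}
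\|Z(\nu_n^*)-\E Z(\nu_n^*)\|_{L^p}\le C\Sigma\sqrt{\frac{\log n}n}\,\|\Lambda\|_{L^p}\le C\|\Lambda\|_{L^p}\begin{cases}\e\sqrt\omega&\text{in case (a)},\\ \sqrt{\beta S}&\text{in case (b)}.\end{cases}
\end{equation}

\emph{Step 3: means.} Let $T$ be a map from Lemma \ref{lem:maps}. Since $T$ preserves $\gamma$, the random measures $\nu_n$ and $T_\#\nu_n$ have the same law. Both are regular outside an event of probability at most $2n^{-2}\le2\e^2$. On that exceptional event we use the bound $|\bar U_{\nu^*}|\le\sup|\mu|$, which holds for every $\nu$. Taking expectations in Lemma \ref{lem:deform} gives
\begin{equation}\label{eq:mean}
|\E Z(\nu_n^*)|\le\begin{cases}C\e(1+\sqrt\beta\,\E\Lambda)&\text{in case (a)},\\ C\beta^{s/2}\,\E\Lambda&\text{in case (b)}.\end{cases}
\end{equation}

\emph{Step 4: closing the estimate.} The set of pairs with $|x-x'|\le\e$ has an $\e^3$-net with at most $C\e^{-6m}\le Cn^6$ elements. By \eqref{eq:crude}, the supremum of $|Z(\nu_n^*)|$ over all such pairs exceeds its maximum over the net by at most $C\e^2$. Taking this maximum costs a factor $(Cn^6)^{1/p}\le C$ in $L^p$. Case (a) of \eqref{eq:fluct} and \eqref{eq:mean} therefore gives
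\[
\|\Lambda\|_{L^p}\le C+C\big(\sqrt\beta+\sqrt\omega\big)\|\Lambda\|_{L^p}.
\]
The left side is finite. For small $c_0$ and large $C_0$ the last term can be absorbed, so $\|\Lambda\|_{L^p}\le C$. Case (b) now gives
\[
\Big\|\sup_\M|\bar U_{\nu_n^*}-\mu|\Big\|_{L^p}\le C\big(\beta^{s/2}+\sqrt{\beta S}\big).
\]
A random variable exceeds $e^K$ times its $L^p$ norm with probability at most $e^{-Kp}=n^{-K}$. Together with \eqref{eq:regular}, this finishes the proof.
\end{proof}

From now on $G$, $g_x$, $D$ and all averages refer to $\nu_n$.

\begin{lemma}[Noise]\label{lem:noise}
Condition on $X$ and suppose that $\nu_n$ is regular. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $|\zeta_i|\le4M$. With probability at least $1-Cn^{-K}$,
\[
\sup_\M|\overline{G\zeta}|\le CS,\qquad\max_X|G\zeta|\le C\big(S+\e^2/\beta\big).
\]
\end{lemma}

\begin{proof}
We have $\overline{G\zeta}(x)=\sum_in^{-1}g_x(x_i)\zeta_i$. The squares of the coefficients sum to $\|g_x\|_2^2/n\le CV/n$. Hoeffding's inequality and a union bound give the first estimate on an $\e/n$-net of $\M$ with at most $Cn^{m+1}$ points. By \eqref{eq:crude}, passing to all of $\M$ costs $C/n\le CS$. The second estimate follows from \eqref{eq:rep}.
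\end{proof}

\subsection{Barriers and upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The hypothesis $\Rt_s\le c_0$ implies $\e^2\le\beta\le c_0$. Let $\rho=C_1\Rt_s$ and $t=2\rho/\kappa$, where $C_1$ is chosen below. We take $c_0$ so small that $t\le t_0$. Define
\[
\zeta_i^\pm=f(\pm t-\xi_i)-\psi(x_i,\pm t),\qquad\phi^\pm=G(\mu-\zeta^\pm),\qquad b^\pm=\phi^\pm\pm(t+\rho).
\]
Given $X$, each family $\zeta^\pm$ is independent, centered and bounded by $2M$. The constants in Proposition \ref{prop:bias} and Lemma \ref{lem:noise} do not depend on $t$, and $\sqrt{\beta S}\le\beta+S$. We can therefore choose $C_1$ so that $|\phi^\pm-\mu|\le\rho$ on $X$ with probability at least $1-Cn^{-K}$.

On this event $b^+-y\ge t-\xi$. Since $\beta\Delta_\Gamma b^+=\mu-\zeta^+-\phi^+$ and $f$ is non-decreasing,
\[
\beta\Delta_\Gamma b^++f(b^+-y)\ge\mu-\phi^++\psi(\cdot,t)\ge\kappa t-\rho>0.
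\]
In the same way $b^--y\le-t-\xi$, and $\beta\Delta_\Gamma b^-+f(b^--y)\le\rho-\kappa t<0$. Proposition \ref{prop:comp} gives $b^-\le u\le b^+$. Hence $|u-\mu|\le t+2\rho$ on $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
We use three standard facts \cite[Chapter II]{Bre}: the function $f_\lambda$ is non-decreasing, $|f_\lambda|\le|f|$, and $f_\lambda(t)\in\partial F(P_\lambda t)$.

Put $\lambda_i=1/(\beta D(x_i))$. When $\nu_n$ is regular, $\lambda_i\le C\e^2/\beta\le\lambda_0$. Every function $h$ on $X$ satisfies
\begin{equation}\label{eq:hbar}
h-\bar h=\lambda\beta\Delta_\Gamma h\quad\text{on }X.
\end{equation}
Let $\rho=C_1(\beta^{s/2}+S)$ and $t=2\rho/\kappa$, with $c_0$ so small that $t\le t_0$. Define
\[
\zeta_i=(1+\lambda_i)\big(f_{\lambda_i}(t-\xi_i)-\E[f_{\lambda_i}(t-\xi_i)\mid X]\big),\qquad\phi=G(\mu-\zeta),\qquad b=\phi+t+\rho.
\]
For suitable $C_1$, Proposition \ref{prop:bias} and the first estimate of Lemma \ref{lem:noise} give $\sup_\M|\bar\phi-\mu|\le\rho$ with probability at least $1-Cn^{-K}$. Then $\bar b-y\ge t-\xi$ on $X$.

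By \eqref{eq:hbar}, the equation for $\phi$ becomes $(1+\lambda)\beta\Delta_\Gamma\phi=\mu-\bar\phi-\zeta$. Thus (A3) yields
\begin{equation}\label{eq:yosida}
\beta\Delta_\Gamma b+f_\lambda(\bar b-y)\ge\frac{\mu-\bar\phi}{1+\lambda}+\E[f_\lambda(t-\xi)\mid X]\ge\kappa t-\rho>0.
\end{equation}
Multiplying by $\lambda$ and using \eqref{eq:hbar} again, we get $b-y>P_\lambda(\bar b-y)$. Monotonicity of $\partial F$ then gives $f(b-y)\ge f_\lambda(\bar b-y)$. By \eqref{eq:yosida}, Proposition \ref{prop:comp} applies and $u\le b$. Averaging gives $\bar u\le\bar b\le\mu+t+2\rho$ on $\M$. Replacing $(t,\rho)$ by $(-t,-\rho)$ in the definitions of $\zeta$ and $b$ gives the corresponding lower bound.

The last assertion holds because $V\le C\beta^{-m/2}$ when $\e^2=c_0\beta$.
\end{proof}

\subsection{Lower bound and optimal tuning}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t=\delta\min\{1,\Rt_2\}$, where $\delta\le t_0$ is a small constant to be chosen. The constants in the estimates below do not depend on $\delta$. We may assume that $n$ is large in terms of $\delta$. Note that
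\begin{equation}\label{eq:floor}
\min\{1,\Rt_2\}\ge(\log n/n)^{2/(m+4)}.
\end{equation}
Indeed, if $\e^2\le\beta\le1$ this follows from $V\ge\beta^{-m/2}$, and otherwise $\Rt_2\ge1$. In particular $\sqrt{\log n/n}\le t$ for large $n$.

Let $\Omega$ be the event that $\nu_n$ is regular and some minimizer satisfies $\max_X|u-\mu|<t$. By \eqref{eq:regular} it suffices to show that $\Prob(\Omega)\le Cn^{-c}$. Put $\zeta_i=f(-t-\xi_i)-\psi(x_i,-t)$. On $\Omega$, the subgradients in \eqref{eq:EL} satisfy
\begin{equation}\label{eq:sandwich}
\zeta_i-Mt\le f(-t-\xi_i)\le a_i\le f(t-\xi_i),\qquad|a_i|\le M.
\end{equation}
Given $X$, the $\zeta_i$ are independent, centered and bounded by $2M$. By (A2),
\begin{equation}\label{eq:pos}
\E[\max\{\zeta_i,0\}\mid X]=\tfrac12\E[|\zeta_i|\mid X]\ge\kappa/(4M)=:\kappa'.
\end{equation}

\emph{Step 1: the term $\beta$.} Since $\mu$ is not constant, there are two fixed balls on which its values are separated by a positive constant. On $\Omega$ both balls have $\nu_n$-mass at least $c$. For small $\delta$, Lemma \ref{lem:green}(i), which does not involve $\beta$, then gives $\En(u)\ge c$. By \eqref{eq:EL} we have $\ip a1=0$, and hence
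\[
c\beta\le\beta\En(u)=\ip a{\max\mu-u}\le\ip{f(t-\xi)}{\max\mu-\mu}+Mt.
\]
By (A2) and Hoeffding's inequality, the right side is at most $Ct+C\sqrt{\log n/n}\le Ct$, except with probability $1/n$.

\emph{Step 2: the term $\e^2/\beta$.} By \eqref{eq:pos}, $\Prob(\zeta_i\ge\kappa'/2\mid X)\ge c$. So some $i$ has $\zeta_i\ge\kappa'/2$, except with probability $e^{-cn}$. On $\Omega$ and for small $\delta$, this index satisfies
\[
\kappa'/4\le a_i=\beta D(x_i)(\bar u_i-u_i)\le C\beta\e^{-2}(t+\e).
\]
Therefore $\e^2/\beta\le Ct+C\e\le Ct+\frac12\e^2/\beta+C\beta$.

Steps 1 and 2 show that either $\Prob(\Omega)\le1/n+e^{-cn}$, and we are done, or the deterministic inequality $\beta+\e^2/\beta\le Ct$ holds. Assume the latter. For small $\delta$ it implies
\begin{equation}\label{eq:regime}
\e^2\le\beta\le c_0,\qquad\beta+\e^2/\beta\le S/3,\qquad t\le2\delta S,\qquad\e+\beta\le Ct.
\end{equation}
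For $m\ge5$ this is impossible, because $S=\sqrt\omega\,\e^2/\beta$. So $m\le4$. Then $\beta^2\le S^2\le C\beta^{-2}\log^2n/n$, and hence $\beta\le n^{-1/5}$ for large $n$.

\emph{Step 3: the term $S$.} Equation \eqref{eq:EL} says that $u=G(u-a)$. By \eqref{eq:rep} and \eqref{eq:sandwich}, on $\Omega$ we have
\[
\mu(x)-t-C\e\le\bar u(x)=\ip{g_x}{u-a}\le\bar U(x)+Ct-\ip{g_x}\zeta\qquad(x\in\M).
\]
By Proposition \ref{prop:bias} and \eqref{eq:regime}, on $\Omega$ and outside an event of probability $2n^{-K}$,
\begin{equation}\label{eq:small}
\sup_x\ip{g_x}\zeta\le C\big(t+\sqrt{\beta S}\big)\le C\sqrt\delta\,S.
\end{equation}

It remains to show that \eqref{eq:small} is unlikely. Since $\beta\le n^{-1/5}$, there is an $L\sqrt\beta$-separated set $\mathcal N\subset\M$ with $\log|\mathcal N|\ge c\log n$. Condition on $X$ with $\nu_n$ regular, and put $\Phi(\zeta)=\max_{x\in\mathcal N}\ip{g_x}\zeta$. This function is convex and $C\sqrt{V/n}$-Lipschitz.

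We first replace $\zeta$ by a vector $\chi$ of random signs. By \eqref{eq:pos}, the conditional mean of $\zeta_i$ given $\mathbf 1_{\{\zeta_i>0\}}$ lies outside $(-\kappa',\kappa')$. Outside this interval, a convex function $h$ dominates the affine function that agrees with it at $\pm\kappa'$. Jensen's inequality therefore gives $\E h(\zeta_i)\ge\frac12(h(\kappa')+h(-\kappa'))$. Applying this one coordinate at a time, we obtain $\E\Phi(\zeta)\ge\kappa'\E\Phi(\chi)$.

By Lemma \ref{lem:green}(iii) and (iv), the vectors $(g_x(x_i)/n)_i$ with $x\in\mathcal N$ are $c\sqrt{V/n}$-separated, and their entries are at most $C\e^{-m/2}V^{1/2}/n$. Proposition \ref{prop:known}(iii) gives
\[
\E\Phi(\zeta)\ge c\min\big\{\sqrt{V\log n/n},\ \sqrt{V\e^m}\big\}=cS.
\]
By Proposition \ref{prop:known}(ii), $\Phi(\zeta)\ge cS/2$ except with probability $Cn^{-c}$. For small $\delta$ this is incompatible with \eqref{eq:small}. Hence $\Prob(\Omega)\le Cn^{-c}$.
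\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We may assume that $n$ is large. For the stated tuning, $\e\le Cr_n$, and \eqref{eq:V} gives $S\le Cr_n$. So $\Rt_2\le Cr_n$ and Theorem \ref{thm:upper} applies.

For the converse, by Theorem \ref{thm:lower} it suffices to show that $\Rt_2\ge cr_n$. For $m\le3$ this is \eqref{eq:floor}. For $m\ge5$ it follows from $\beta+\e^2/\beta\ge2\e$ and \eqref{eq:range}. For $m=4$, either $\e^2/\beta\ge n^{-1/8}\ge cr_n$, or $\log(e+\beta/\e^2)\ge\frac18\log n$. In the second case $\beta+S\ge2\sqrt{\beta S}\ge cr_n$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:green}}\label{app:green}

\emph{Step 1: functional inequalities.} Call two cells, possibly equal, neighbors if $|z_Q-z_{Q'}|\le2\alpha_0\e$. Then $k\ge c\e^{-m-2}$ on $Q\times Q'$. Any two cells at distance at most $A\e$ are joined by a chain $Q_0,\dots,Q_l$ of successive neighbors with $1\le l\le C$; to find one, follow a minimizing geodesic. For $z_j\in Q_j$ we have
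\[
(h(z_0)-h(z_l))^2\le l\sum_{j=1}^l(h(z_{j-1})-h(z_j))^2.
\]
Average this over the $z_j$ and sum over pairs of end cells. All cells have comparable mass, and each pair of neighbors occurs in at most $C$ chains. Hence $\||\nabla h|\|_2^2\le C\En(h)$.

Let $\operatorname{grad}$ denote the Riemannian gradient. For almost every $x$, \eqref{eq:osc} gives
\[
|\operatorname{grad}\bar h(x)|=\frac1{D(x)}\Big|\int\operatorname{grad}_xk(x,z)\,(h(z)-\bar h(x))\,d\nu(z)\Big|\le C\e^{-m}\int_{B(x,\e)}|\nabla h|\,d\nu.
\]
Thus $\|\operatorname{grad}\bar h\|_{L^2(\gamma)}^2\le C\En(h)$. Also $\|\bar h\|_{L^1(\gamma)}\le C\|h\|_1$. Averaging \eqref{eq:osc} over $x\in B(z,\e)$ gives $\|h\|_2^2\le C\|\bar h\|_{L^2(\gamma)}^2+C\e^2\En(h)$. Applying this to $h$ minus a constant, the Poincar\'e inequality on $\M$ completes the proof of (i).

Put $N(r)=\max\{r^{-m},1\}$. The Nash inequality on the compact manifold $\M$ states that
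\[
\|v\|_{L^2(\gamma)}^2\le Cr^2\|\operatorname{grad}v\|_{L^2(\gamma)}^2+CN(r)\|v\|_{L^1(\gamma)}^2\qquad(r>0).
\]
Taking $v=\bar h$, we obtain
\begin{equation}\label{eq:nash}
\|h\|_2^2\le Cr^2\En(h)+CN(r)\|h\|_1^2\qquad(r\ge\e).
\end{equation}

\emph{Step 2: heat kernel bounds.} For $r\ge\e$ let $h_r=h_r^x=e^{-(r^2-\e^2)\Delta}q_x$. This is a probability density. We claim that
\begin{equation}\label{eq:heat}
\|e^{d_x/r}h_r\|_2^2\le CN(r),\qquad\|e^{d_x/(2r)}|\nabla h_r|\|_2^2\le Cr^{-2}N(r).
\end{equation}

Along the heat flow, the time derivative of $\|h\|_2^2$ is $-2\En(h)$. For $\delta\in(0,1)$ and $r\ge\e/\delta$, inequality \eqref{eq:nash} at radius $\delta r$ and Gronwall's lemma give
\[
\|h_{2r}\|_2^2\le e^{-c/\delta^2}\|h_r\|_2^2+CN(\delta r).
\]
Fix $\delta$ with $e^{-c/\delta^2}\le2^{-m-1}$. For $r\le2\e/\delta$ we have $\|h_r\|_2^2\le\|q_x\|_2^2\le CN(r)$. Induction over dyadic scales now gives $\|h_r\|_2^2\le CN(r)$ for all $r\ge\e$. It follows that
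\begin{equation}\label{eq:lap}
\|\Delta h_r\|_2\le Cr^{-2}N(r)^{1/2}.
\end{equation}
For $r\le2\e$ this uses $\Delta\le C\e^{-2}$. For $r>2\e$ it uses the spectral theorem and $h_r=e^{-3r^2\Delta/4}h_{r/2}$.

Let $\varphi=e^{d_x/\ell}$ with $\ell\ge\e$. For $|z-z'|\le A\e$ we have $|\varphi(z)/\varphi(z')-1|\le C\e/\ell$. Hence, for every $h$,
\begin{align}
\ip{\Delta h}{\varphi^2h}&=\En(\varphi h)-\frac12\iint k(z,z')h(z)h(z')(\varphi(z)-\varphi(z'))^2\,d\nu\,d\nu\notag\\
&\ge\En(\varphi h)-C\ell^{-2}\|\varphi h\|_2^2.\label{eq:cacc}
\end{align}
By Gronwall's lemma, $\|\varphi e^{-t\Delta}h\|_2\le e^{Ct/\ell^2}\|\varphi h\|_2$.

Let $I(r)=\|e^{d_x/r}h_r\|_2^2/N(r)$. The last bound with $\ell=r$ shows that $I\le C$ on $[\e,2\e]$. With $\ell=2r$ it gives
\[
\|e^{d_x/(2r)}h_{2r}\|_2^2\le C\|e^{d_x/(2r)}h_r\|_2^2\le C\|e^{d_x/r}h_r\|_2\|h_r\|_2.
\]
So $I(2r)\le C\sqrt{I(r)}$, and $I$ is bounded. This is the first part of \eqref{eq:heat}.

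For the second part take $\ell=2r$, and note that $\varphi|\nabla h|\le C|\nabla(\varphi h)|+Cr^{-1}\varphi|h|$. By (i), \eqref{eq:cacc} and \eqref{eq:lap},
\[
\|\varphi|\nabla h_r|\|_2^2\le C\|\Delta h_r\|_2\|\varphi^2h_r\|_2+Cr^{-2}\|\varphi h_r\|_2^2\le Cr^{-2}N(r).
\]

\emph{Step 3: integration in time.} Regularity of $\nu$ gives $\int d_x^je^{-d_x/r}d\nu\le Cr^j/N(r)$ for $0\le j\le4$ and $r\ge\e$. By \eqref{eq:heat} and Cauchy--Schwarz,
\begin{equation}\label{eq:moments}
\int d_x^2h_r\,d\nu\le Cr^2,\qquad\int(r+d_x)|\nabla h_r|\,d\nu\le C.
\end{equation}
Put $r(t)=(\beta t+\e^2)^{1/2}$. Then $g_x=\int_0^\infty e^{-t}h_{r(t)}\,dt$. Since $\sqrt\beta/r(t)\le t^{-1/2}$, part (ii) follows from \eqref{eq:moments} and Minkowski's inequality.

By \eqref{eq:moments}, half of the mass of $h_r$ lies in $B(x,Cr)$, a set of measure at most $C/N(r)$. Hence $\|h_r\|_2^2\asymp N(r)$. From $G^2=\int_0^\infty te^{-t}e^{-t\beta\Delta}dt$ we obtain
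\[
\ip{g_x}{g_{x'}}=\int_0^\infty te^{-t}\ip{h^x_{r(t/2)}}{h^{x'}_{r(t/2)}}\,dt.
\]
For $b\in\{\frac12,1\}$, direct integration gives
\[
\int_0^\infty te^{-bt}N(r(t/2))\,dt\asymp\beta^{-m/2}\int_0^1t\,(t+\e^2/\beta)^{-m/2}\,dt\asymp V.
\]
Taking $x'=x$ shows that $\|g_x\|_2^2\asymp V$. By \eqref{eq:rep} and \eqref{eq:Vlow},
\[
g_x\le\frac{q_x}{\beta D}+\overline{g_x}\le C\beta^{-1}\e^{2-m}+C\e^{-m/2}\|g_x\|_2\le C\e^{-m/2}V^{1/2}.
\]
This proves (iii).

Finally, \eqref{eq:heat} gives $\ip{h_r^x}{h_r^{x'}}\le Ce^{-|x-x'|/r}N(r)$, and $r(t/2)\le\sqrt{\beta(1+t)}$. If $|x-x'|\ge L\sqrt\beta$, then
\[
\ip{g_x}{g_{x'}}\le CV\sup_{t\ge0}\exp\big(-t/2-L/\sqrt{1+t}\big).
\]
The supremum tends to zero as $L\to\infty$. Together with (iii), this proves (iv). \qed

\section{Proof of Lemma \ref{lem:maps}}\label{app:maps}

If $m=1$, parametrize $\M$ by $\R/\mathbb Z$ so that $\gamma$ becomes Lebesgue measure. Use the translation taking $x$ to $x'$ in case (a), and the reflection about $x$ in case (b).

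Let $m\ge2$. In normal coordinates at $x$, the measure $\gamma$ has a smooth positive density $j$. The map
\[
v\mapsto\Big(\frac1{j(0)}\int_0^{v_1}j(t,v_2,\dots,v_m)\,dt,\ v_2,\dots,v_m\Big)
\]
has derivative $I$ at $0$ and Jacobian $j/j(0)$. It therefore defines a chart centered at $x$, isometric at $x$, in which $\gamma$ is a constant multiple of Lebesgue measure. By compactness, its image contains a ball of radius $4r_0$ about $0$, where $r_0$ and the bounds on the derivatives of the chart and its inverse do not depend on $x$.

Fix a smooth function $\varphi$ equal to $1$ on $[0,r_0]$ and to $0$ on $[2r_0,\infty)$. Let $O_\alpha$ be the rotation by the angle $\alpha$ in a given two-dimensional subspace. For $|v_0|\le r_0$ and $|\alpha|\le\pi$, define $T$ in the chart by
\[
v\mapsto v_0+O_{\alpha\varphi(|v-v_0|)}(v-v_0),
\]
and extend it by the identity. This map rotates each sphere about $v_0$, so it preserves $\gamma$. Its inverse is obtained by changing the sign of $\alpha$.

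In case (a), let $v'$ be the coordinate of $x'$, so that $|v'|\le C\e$. Choose $v_0$ with $|v_0|=|v'-v_0|=r_0$, and rotate $-v_0$ to $v'-v_0$. This requires only $|\alpha|\le C\e$. In case (b), take $v_0=0$, $\alpha=\pi$, and a subspace containing $\operatorname{grad}\mu(x)$.

In every dimension, $T$ and $T^{-1}$ are uniformly bounded in $C^2$. This determines $A$. In case (a) both maps are within $C\e$ of the identity in $C^1$. In case (b), $dT_x$ is an isometry with $d\mu_x\circ dT_x=-d\mu_x$. Thus $\mu\circ T+\mu$ has zero differential at $x$ and bounded $C^s$ norm, which gives the stated bound on $\mu\circ T+\mu-2\mu(x)$.

The differentials of $T$ and $T^{-1}$ have norm at most $1+C\e$ in case (a), and at most $1+Cd_x$ in case (b). Integrating along minimizing geodesics from $z$ to $z'$ and from $Tz$ to $Tz'$ proves \eqref{eq:distort} with geodesic distances. For points at distance at most $C\e$, the geodesic and Euclidean distances differ by at most $C\e^3$. This error is absorbed into $\e\theta$. \qed

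\end{document}
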